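\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bX}{{\bf X}}\newcommand{\bA}{{\bf A}}\newcommand{\by}{{\bf y}}
\newcommand{\E}{\mathbb{E}}\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{A cube-root law for shrinking and selecting\\ correlated feature groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The principal components lasso shrinks the coefficients within each of $K$ feature groups, and also decides which groups matter. We ask how well any method can do both when the groups are arbitrarily correlated. The benchmark is the minimax prediction risk of an oracle who knows the size of each group's coefficient vector. We show that the worst-case price of not knowing these sizes is a factor of $K^{1/3}$, up to logarithms. More precisely, if the oracle has risk $m\sigma^2$ with $m\ge1$ and $s$ groups are active, the worst-case risk is
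$\sigma^2\,[\,m+\min\{\sqrt{ms},\,m^{2/3}K^{1/3}\}\,]$, up to powers of $\log K$ in the second term. A single estimator attains this rate for all $m$ and $s$. The upper bound holds for every design and every choice of seminorms within the groups, and does not depend on the sample size or the group sizes. Its proof rests on the entropy power inequality. For quadratic penalties and few active groups we find the rate up to constants, and attain it by principal components regression on a selected subset of groups.
\end{abstract}

\section{Introduction}

Consider a linear regression model whose $p$ features fall into $K$ groups:
\begin{equation}\label{eq:model}
\by=\bX\beta+\epsilon=\sum_{k=1}^K\bX_k\beta_k+\epsilon,\qquad \epsilon\sim N(0,\sigma^2{\bf I}_n).
\end{equation}
The design is fixed and $\sigma$ is known. We estimate $\mu=\bX\beta$ under the loss $\norm{\hat\mu-\mu}^2$, where $\norm{\cdot}$ is the Euclidean norm.

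The group lasso (Yuan and Lin 2006) selects among the groups. The \emph{principal components lasso} (pcLasso) of Tay, Friedman and Tibshirani (2018) uses their internal structure as well. To an $\ell_1$ penalty it adds a multiple of
\begin{equation}\label{eq:pc}
\sum_k\beta_k^T\bA_k\beta_k,\qquad \bA_k={\bf V}_k\,{\rm diag}(d_{k1}^2-d_{kj}^2)\,{\bf V}_k^T,
\end{equation}
where $d_{kj}$ and ${\bf V}_k$ are the singular values and right singular vectors of $\bX_k$. The aim is to combine principal components (PC) regression with the selection of groups. Tay et al.\ ask in what sense such a method can be optimal. Their theory treats one group, or mutually orthogonal groups, whereas the gene pathways that motivate the method overlap heavily.

A first step is to find out what \emph{any} method can achieve. For orthonormal features in groups of size one the answer is classical. An oracle who knows each $|\beta_j|$ faces a hyperrectangle (Donoho, Liu and MacGibbon 1990), and thresholding matches this oracle within a factor of order $\log p$ (Donoho and Johnstone 1994). For general designs, much is known about a \emph{given} convex class; see Juditsky and Nemirovski (2018), Neykov (2023) and Zhang (2013, 2026).

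Less is known about adapting to the class. Standard bounds for $s$ active groups add a term of order $\sigma^2s\log K$. They come from model selection (Birg\'e and Massart 2001), or from convex penalties under conditions that limit the dependence between groups (Koltchinskii and Yuan 2010; Raskutti, Wainwright and Yu 2012). Similarly, the bounds of Srebro and Ben-David (2006) for learning a combination of $K$ kernels pay about one degree of freedom per kernel. Such terms are harmless if each active group costs the oracle a degree of freedom. But PC regression is useful precisely when many groups share a few directions, and then these bounds can exceed the oracle's risk by a factor of $K$ or more.

In this paper we show that the true worst-case factor is $K^{1/3}$, up to logarithms, and we determine how it depends on the sparsity and on the oracle's risk. To our knowledge both the upper and the lower bound are new. We begin with a special case that explains the exponents.

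\section{Selecting groups under a quadratic penalty}\label{sec:quad}

Let $\bA_k$ be any positive semidefinite matrices, such as those in \eqref{eq:pc}, and put $L=\log(3K)$. For a set $S$ of groups and $r>0$, let
\[
\Theta_{S,r}=\Big\{\beta:\ \beta_k=0\text{ for }k\notin S,\ \ \sum_{k\in S}\beta_k^T\bA_k\beta_k\le r^2\Big\}.
\]
The set $\bX\Theta_{S,r}$ is an ellipsoid, possibly with infinite axes. Let $P_{S,j}$ project onto its $j$ longest axes, or onto its span if it has fewer. If the $\bA_k$ are invertible, $P_{S,j}\by$ is PC regression of rank $j$ on the matrix $[\bX_k\bA_k^{-1/2}]_{k\in S}$. Define \emph{subset PC regression} by
\begin{equation}\label{eq:spcr}
\hat\mu_{\rm PC}=P_{\hat F,\hat\jmath}\,\by,\qquad
(\hat F,\hat\jmath)\in\arg\min_{F,\ 0\le j\le n}\ \norm{\by-P_{F,j}\by}^2+7\sigma^2(j+|F|L).
\end{equation}

Here is an informal account of its risk. Take $\sigma=1$, and suppose that $s$ groups are active and that an oracle who knows them has risk $m$. There is no need to find all $s$. A fraction $1/T$ of them already reveals the leading components, at the cost of multiplying the squared bias by $T$. Ignoring logarithms, the risk is $Tm+s/T$, which is of order $\sqrt{ms}$ at the best $T$.

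When $s$ is large, a second saving is available. Draw $T$ plausible active sets from a prior and fit all of them, at a cost of $Tm$. By symmetry, the true active set has on average at most $K/T$ groups outside their union. Only these need to be subsampled. The risk becomes $Tm+K/T^2$, which is of order $m^{2/3}K^{1/3}$ at the best $T$.

We will see that neither saving depends on the penalty being quadratic, and that no further power of $K$ can be saved. Section~\ref{sec:oracle} defines the general problem, and Section~\ref{sec:theory} states the results. Section~\ref{sec:disc} discusses their limits. All proofs are in the Appendix.

\section{The group-size oracle}\label{sec:oracle}

\subsection{Definition}

For each group, fix a convex set $B_k$ of coefficient vectors with $0\in B_k=-B_k$. It may be unbounded. For a vector of \emph{group sizes} $a\in[0,\infty)^K$, let
\[
\Theta(a)=\{\beta:\ \beta_k\in a_kB_k\text{ for all }k\},\qquad
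R(a)=\inf_{\hat\mu}\sup_{\beta\in\Theta(a)}\E\norm{\hat\mu-\bX\beta}^2 .
\]
Thus $a_k=0$ removes group $k$, and $R(a)$ is the risk of an oracle who knows $a$ and may use any estimator. We write
\[
m(a)=\max\{1,\lceil R(a)/\sigma^2\rceil\},\qquad s(a)=\#\{k:a_k>0\}.
\]
The definition covers several familiar settings:
\begin{itemize}
\item $B_k=\{b:b^T\bA_kb\le1\}$ expresses the belief behind pcLasso: an active group has coefficients near its leading PC. Sparsity within groups can be added by taking $B_k=\{b:\lambda\norm{b}_1+\theta\, b^T\bA_kb\le1\}$.
\item If $\bX_kB_k$ is a ball of functions evaluated at the sample points, we obtain additive models and multiple kernel learning, with arbitrary dependence between components.
\item Groups of size one with $B_k=[-1,1]$ give the hyperrectangle oracle for an arbitrary design.
\end{itemize}

\subsection{Overlapping groups}

Tay et al.\ handle overlapping groups by replicating columns, following Jacob, Obozinski and Vert (2009). We put no condition on $\bX$, so this case is included. In fact, our lower bound for the penalty \eqref{eq:pc} uses orthogonal features, and all of the difficulty comes from the overlaps.

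\subsection{Connection to superimposed codes}

A family of subsets of $\{1,\ldots,K\}$ is $T$-cover-free if no member lies in the union of $T$ others. Such families can be built from error-correcting codes (Kautz and Singleton 1964). For fixed $T$ and large $K$, the logarithm of the size of the largest one is $K/T^2$, up to a factor of order $\log T$ (D'yachkov and Rykov 1982). This is the $K/T^2$ of Section~\ref{sec:quad}. Our lower bound uses the same codes, and the two savings parallel the two steps of Ruszink\'o's (1994) upper bound. The main work is to carry out these steps for the minimax risks of arbitrary convex sets.

\section{The price of adaptation}\label{sec:theory}

\subsection{Set-up}

Throughout, $c$ and $C$ are positive universal constants, and $L=\log(3K)$. Estimators may depend on $\bX$, $\sigma$ and the sets $B_k$, but not on $a$. Put
\[
\varphi(m,s)=\min\big\{\sqrt{ms},\ m^{2/3}K^{1/3}\big\}.
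\]
The two expressions agree at $s=m^{1/3}K^{2/3}$.

\subsection{Bounds for general convex constraints}

Our main result is an oracle inequality with no assumption on the design.

\begin{theorem}\label{thm:upper}
For every $\bX$ and $B_1,\ldots,B_K$ there is an estimator $\hat\mu$ such that, for all $a$ and all $\beta\in\Theta(a)$,
\[
\E\norm{\hat\mu-\bX\beta}^2\le C\sigma^2\Big[m+\min\big\{sL,\ L^3\varphi(m,s)\big\}\Big],
\qquad m=m(a),\quad s=s(a).
\]
\end{theorem}

The function $\varphi$ cannot be improved, even if the active groups all have the same known size.

\begin{theorem}\label{thm:lower}
Let $1\le m\le s\le K$ be integers with $8m\le K$. Let $B_k=\{b:b^T\bA_kb\le1\}$, with the pcLasso matrices \eqref{eq:pc}. There is a design with $K$ groups on which every estimator satisfies
\[
\E\norm{\hat\mu-\bX\beta}^2\ge c\,\sigma^2\varphi(m,s)
\]
for some $a$ and $\beta\in\Theta(a)$ with $s(a)\le s$ and $R(a)\le3m\sigma^2$. The same holds if the $B_k$ are $\ell_1$ balls, and then the design can be chosen with $n\le4K$.
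\end{theorem}

Theorem~\ref{thm:upper}, and Theorem~\ref{thm:lower} with $m=1$ and $s=K$, give the cube-root law.

\begin{corollary}\label{cor}
For $K\ge8$,
\[
cK^{1/3}\ \le\ \sup_{\bX,\,(B_k)}\ \inf_{\hat\mu}\ \sup_{a}\ \sup_{\beta\in\Theta(a)}\
\frac{\E\norm{\hat\mu-\bX\beta}^2}{\sigma^2+R(a)}\ \le\ CK^{1/3}\log^3K .
\]
\end{corollary}

Any union of classes $\Theta(a)$ has minimax risk at least each of the corresponding $R(a)$. Such unions include group-sparse classes, group lasso balls, and the ellipsoids $\sum_k\theta_k\beta_k^T\bA_k\beta_k\le1$ with arbitrary weights $\theta_k$. For given $B_k$, the estimator of Theorem~\ref{thm:upper} is therefore minimax within a factor $CK^{1/3}L^3$ on all such unions at once, provided their minimax risk is at least $\sigma^2$. It is minimax within a constant on those whose minimax risk is at least $\sigma^2KL$.

\subsection{The exact rate for quadratic constraints}

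In the setting of Section~\ref{sec:quad} the logarithms can be determined as well.

\begin{theorem}\label{thm:quad}
(a) Let $\bX$ and $\bA_k\succeq0$ be arbitrary. If $|S|=s$ and the minimax risk over $\Theta_{S,r}$ is at most $m\sigma^2$, with $m\ge1$ an integer, then
\begin{equation}\label{eq:exact}
\sup_{\beta\in\Theta_{S,r}}\E\norm{\hat\mu_{\rm PC}-\bX\beta}^2\le C\sigma^2\Big[m+\min(m,s)L+\sqrt{msL}\Big].
\end{equation}
(b) Let $1\le m\le s\le K^{1/3}$, with $K$ larger than a universal constant, and use the pcLasso matrices. There are a design and an $r$ for which every estimator has risk at least $c\sigma^2[mL+\sqrt{msL}]$ at some $\beta\in\Theta_{S,r}$, where $|S|\le s$ and $\Theta_{S,r}$ has minimax risk at most $3m\sigma^2$.
\end{theorem}

So for $mL\le s\le K^{1/3}$, the worst-case risk is the geometric mean of the oracle's risk $m\sigma^2$ and the usual selection cost $\sigma^2s\log K$.

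\section{Discussion}\label{sec:disc}

We have found the worst-case cost of combining within-group shrinkage with group selection, when nothing is assumed about the dependence between groups. Three questions are not settled here.
\begin{itemize}
\item \emph{Computation.} The estimator in Theorem~\ref{thm:upper} comes from the minimax theorem, and \eqref{eq:spcr} searches over subsets. We do not claim that pcLasso, or any polynomial-time method, attains these rates.
\item \emph{Small groups.} Our bounds are uniform over group sizes, as kernel methods require. In the examples for Corollary~\ref{cor}, $\log p$ is of order $K^{1/3}$. Theorem~\ref{thm:upper} also applies when $p$ is polynomial in $K$, but we have not shown it to be sharp there.
\item \emph{Logarithms.} We have not tried to optimize the factor $L^3$.
\end{itemize}

\appendix

\section{Proofs for Section~\ref{sec:theory}}

By rescaling we take $\sigma=1$. We write $\lesssim$ for an inequality up to a universal constant. For $Z\subset\R^n$, let $\mathcal R(Z)$ be the minimax risk for estimating $\mu\in Z$ from $\mu+g$. Here $g$ is standard Gaussian noise, always independent of everything else.

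For a bounded random vector $\xi$, define the mutual information and the Bayes risk
\[
J(\xi)=I(\xi;\xi+g),\qquad M_t(\xi)=\E\norm{\xi-\E(\xi\mid\sqrt t\,\xi+g)}^2 .
\]
Both are unchanged by adding a constant to $\xi$. We write $J(\xi\mid U)$ and $M_t(\xi\mid U)$ for their averages over the conditional laws of $\xi$ given $U$, and $H$ for Shannon entropy. We use four standard facts.
\begin{itemize}
\item[(J1)] $J(\xi)\le\frac12\E\norm{\xi}^2$ and $J(\xi\mid U)\le J(\xi)$. If $U$ is discrete, $J(\xi)\le J(\xi\mid U)+H(U)$.
\item[(J2)] $J(\sqrt t\,\xi)=\frac12\int_0^tM_u(\xi)\,du$, and $M_u(\xi)$ is non-increasing in $u$ (Guo, Shamai and Verd\'u 2005). Hence $J(\lambda\xi)\le\lambda^2J(\xi)$ for $\lambda\ge1$.
\item[(J3)] For arbitrarily dependent $\xi_1,\ldots,\xi_T$, $J(\sum_i\xi_i)\le\sum_iJ(\sqrt T\xi_i)$. To see this, add up the observations $\xi_i+g_i/\sqrt T$ and apply the data processing inequality. In particular,
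$J(\xi+\eta)\le2J(\xi)+2J(\eta)\le2J(\xi)+\E\norm\eta^2$.
\item[(J4)] For independent $\xi_1,\ldots,\xi_T$, $J(\sum_i\xi_i)\ge\frac1T\sum_iJ(\sqrt T\xi_i)$. This is the entropy power inequality in the form $h(\sum_iY_i/\sqrt T)\ge\frac1T\sum_ih(Y_i)$ (Lieb 1978), where $h$ is differential entropy and $Y_i=\sqrt T\xi_i+g_i$.
\end{itemize}
We also use two coding bounds. A random positive integer $N$ has $H(N)\le1+2\E\log N$. If $b$ is a random $K$-vector and each entry has at most $Q$ possible nonzero values, then
\begin{equation}\label{eq:code}
H(b)\le(1+\E|\supp b|)\log(KQ+1),
\end{equation}
since we may list the nonzero entries and then a stop symbol.

We first prove four lemmas.

\begin{lemma}\label{lem:vt}
If $z_1,\ldots,z_N$ have Gram matrix $G$, then
$\mathcal R(\{\sum_it_iz_i:|t_i|\le1\})\ge\tr G(G+\pi^2{\bf I})^{-1}$.
\end{lemma}

\begin{proof}
Give the $t_i$ independent priors with density $\cos^2(\pi t/2)$ on $[-1,1]$, which has Fisher information $\pi^2$. After projecting onto the span, any estimator has the form $\sum_i\hat t_iz_i$. The multivariate van Trees inequality (see Gill and Levit 1995) gives $\E(\hat t-t)(\hat t-t)^T\succeq(G+\pi^2{\bf I})^{-1}$. Multiply by $G$ and take the trace.
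\end{proof}

The next lemma thins a sum by balanced sampling. The rounding procedure follows Deville and Till\'e (2004), with a variance control in the spirit of Bansal (2019).

\begin{lemma}\label{lem:round}
Let $m,T$ be positive integers, and suppose $\mathcal R(\{\sum_{k\in S}t_k\mu_k:|t_k|\le1\})\le m$. There is a random $x\in[0,1]^S$ with
\[
\E x_k=1/T,\qquad \E|\supp x|\le|S|/T+4m,\qquad \E\Big\|\sum_{k\in S}(Tx_k-1)\mu_k\Big\|^2\le40Tm .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:vt}, the matrix $\sum_k\mu_k\mu_k^T$ has at most $2m$ eigenvalues above $\pi^2$, and the others sum to at most $2\pi^2m$. So $\mu_k=u_k+z_k$, where the $u_k$ lie in a subspace of dimension at most $2m$ and $\sum_k\norm{z_k}^2\le20m$. Put
\[
q(\delta)=\Big\|\sum_k\delta_kz_k\Big\|^2-2\sum_k\delta_k^2\norm{z_k}^2 .
\]
Start from $x^0=(1/T,\ldots,1/T)$. At each step let $D$ be the set of coordinates strictly between $0$ and $1$, and stop if $|D|\le4m$.

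Otherwise, the vectors $\delta\in\R^D$ with $\sum_k\delta_ku_k=0$ form a space of dimension more than $|D|/2$. The Gram matrix of the normalized nonzero $z_k$, $k\in D$, has trace at most $|D|$, so fewer than $|D|/2$ of its eigenvalues exceed $2$. Hence $q$ has fewer than $|D|/2$ positive eigenvalues on $\R^D$, and the space contains some $\delta\ne0$ with $q(\delta)\le0$. Move along $\delta$ or $-\delta$ until another coordinate reaches $0$ or $1$, with probabilities that give the step mean zero.

This martingale stops after at most $|S|$ steps. Its final value $x$ has $\E x=x^0$, $\sum_k(x_k-1/T)u_k=0$ and $|\supp x|\le\sum_kx_k+4m$. The increments are uncorrelated, so $\E q(x-x^0)\le0$. Since ${\rm Var}(x_k)\le1/T$, we get $\E\norm{\sum_k(x_k-1/T)z_k}^2\le40m/T$.
\end{proof}

The third lemma says that projecting a convex set does not make estimation much harder. Zhang (2026, Lemma 1) proves a related statement for covering numbers.

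\begin{lemma}\label{lem:proj}
Let $Z$ be compact, convex and symmetric, with $\mathcal R(Z)\le m$ and $m\ge1$. Let $P$ be an orthogonal projection.
\begin{itemize}
\item[(a)] Every random $\nu\in Z$ satisfies $J(P\nu)\le4m\log(4+\E\norm{P\nu}^2/m)$.
\item[(b)] If $\nu\in2Z$ and $\norm\eta\le1$ are random, then $M_{1/2}(P\nu+\eta)\lesssim m$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $v=\E\norm{P\nu}^2$ and $\lambda=(4+v/m)^{1/2}$. Call a random $\zeta\in Z$ feasible if $\E\norm{P\zeta}^2\le v$. Let $J^*<\infty$ be the supremum of $J$ over feasible vectors, and take a feasible $\zeta$ independent of $\nu$.

For $t\le1$ we have $\sqrt t\,\zeta\in Z$, so $tM_t(\zeta)\le m$. By (J2), $J(\zeta/\lambda)\ge J(\zeta)-m\log\lambda$. Since $\lambda\ge2$, the vector $\omega=\nu/2+\zeta/\lambda$ is feasible. The chain rule and data processing give
\begin{align*}
J^*\ge J(\omega)&=J(\zeta/\lambda)+I(\nu;\omega+g),\\
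I(\nu;\omega+g)&\ge I(P\nu;P\omega+Pg)=J(P\omega)-J(P\zeta/\lambda)\ge J(P\nu/2)-\frac{v}{2\lambda^2}.
\end{align*}
Letting $J(\zeta)\to J^*$, we obtain $J(P\nu/2)\le m\log\lambda+m/2\le m\log\lambda^2$. Now use (J2).

(b) Let $\xi=P\nu+\eta$ and $e(t)=tM_t(\xi)$. Fix $t\le1$, and let hats denote conditional expectations given $Y=\sqrt t\,\xi+g$. Two independent observations at level $t$ are equivalent to one at level $2t$. Therefore
\[
\tfrac14e(2t)\le J(\sqrt{2t}\,\xi)-J(\sqrt t\,\xi)=J(\sqrt t\,\xi\mid Y)\le J(\sqrt t(\xi-\hat\xi))\le2J(\sqrt tP(\nu-\hat\nu))+1 .
\]
Here $\sqrt t(\nu-\hat\nu)\in4Z$ and $t\,\E\norm{P(\nu-\hat\nu)}^2\le2e(t)+2$. By (a) and (J2),
\[
e(2t)/m\le516\log(5+e(t)/m).
\]
So $e(t)\le5000m$ implies $e(2t)\le5000m$. As $e(t)\to0$ when $t\to0$, induction gives $e(1/2)\le5000m$.
\end{proof}

The last lemma removes the very long directions, using a subspace that has a short description however widely the $a_k$ vary. Maximum-volume selection was used for a single $\ell_q$ ball by Zhang (2013).

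\begin{lemma}\label{lem:vol}
Let $E_1,\ldots,E_K\subset\R^n$ be nonempty, compact, convex and symmetric, and let $Z(a)=\sum_ka_kE_k$. There are subspaces $W(j)$, indexed by $j\in\{0,1,\ldots\}^K$ and of dimension at most $|j|=\sum_kj_k$, with the following property. If $\mathcal R(Z(a))\le m$ for an integer $m\ge1$, then for some $j$ with $|j|<2m$ and $\supp j\subset\supp a$,
\[
\dist(z,W(j))\le10m\qquad\text{for all }k\text{ and all }z\in a_kE_k .
\]
\end{lemma}

\begin{proof}
Let $V(j)$ be the largest $|j|$-dimensional volume of a parallelepiped generated by $j_k$ vectors from each $E_k$, with $V(0)=1$. Fix a maximizing tuple, and let $W(j)$ be its span. These choices do not involve $a$.

Given $a$, choose $j$ to maximize $V(j)\prod_k(a_k/(10m))^{j_k}$, where $0^0=1$. The maximum is at least $1$, so $\supp j\subset\supp a$. Multiply the chosen vectors from $E_k$ by $a_k$, obtaining $z_1,\ldots,z_{|j|}\in Z(a)$. Adding a vector cannot increase the criterion, which gives the stated distance bound. Deleting a vector cannot increase it either, so each $z_i$ is at distance at least $10m$ from the span of the others.

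Suppose that $|j|\ge2m$, and let $G$ be the Gram matrix of $z_1/(2m),\ldots,z_{2m}/(2m)$. The diagonal entries of $G^{-1}$ are at most $1/25$. All combinations of these vectors with coefficients in $[-1,1]$ lie in $Z(a)$. Lemma~\ref{lem:vt} gives $\mathcal R(Z(a))\ge2m-\pi^2\tr G^{-1}\ge2m(1-\pi^2/25)>m$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Write $\psi(m,s)=\min\{sL,L^3\varphi(m,s)\}$.

\paragraph{Step 1: reduction to Bayes risk.}
It is enough to show that every finitely supported prior on pairs $(a,\beta)$ with $\beta\in\Theta(a)$ satisfies
\begin{equation}\label{eq:bayes}
M_1(\bX\beta)\le C\,\E[m+\psi(m,s)],\qquad m=m(a),\quad s=s(a).
\end{equation}
Indeed, let $\mathcal D_{a,\beta}$ be the set of estimators in $L^2(N(0,{\bf I});\R^n)$ whose risk at $\beta$ is at most $C[m+\psi(m,s)]+1$. By \eqref{eq:bayes} and the minimax theorem for a finite parameter set, any finitely many of these sets intersect. Each is convex, and closed by Fatou's lemma, hence weakly closed. The set $\mathcal D_{0,0}$ is bounded, hence weakly compact. So all of the sets have a common point, which is the required estimator.

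Fix such a prior. Put $\mu_k=\bX_k\beta_k$, $\mu_S=\sum_{k\in S}\mu_k$ and $\mu=\bX\beta$. Let $E_k$ be the symmetric convex hull of $0$ and the finitely many values of $\mu_k/a_k$ with $a_k>0$. Then $\mu_k\in a_kE_k$, and $Z(a)=\sum_ka_kE_k$ satisfies $\mathcal R(Z(a))\le m$.

\paragraph{Step 2: side information.}
For each $a$ choose $j$ as in Lemma~\ref{lem:vol}. Let $P$ project onto $W(j)^\perp$, and let $\rho_k=\max_{z\in E_k}\norm{Pz}$. Thus $a_k\rho_k\le10m$.

For $0\le v\le a$ and $0<\varepsilon\le1$, define a rounded vector $b=[v]_\varepsilon$ as follows. If $v_k\rho_k<\varepsilon$, put $b_k=0$. Otherwise let $b_k$ be the largest number of the form $2^i/\rho_k$, $i\in\mathbb Z$, not exceeding $v_k$. Given $m$ and $j$, each entry has $O(\log(2m/\varepsilon))$ possible values.

Let $U$ be any discrete variable that determines $(m,s,j)$. By (J2) and (J1),
\[
\tfrac14M_1(\mu)\le J(\mu)-J(\mu/\sqrt2)\le H(U)+J(\mu\mid U)-J(\mu/\sqrt2\mid U)\le H(U)+\tfrac14M_{1/2}(\mu\mid U).
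\]
Given $U$, we may estimate the component of $\mu$ in $W(j)$ by least squares. Therefore
\begin{equation}\label{eq:side}
M_1(\mu)\le4H(U)+4\E m+M_{1/2}(P\mu\mid U).
\end{equation}
Also $H(m,s)\le2+2\E\log m+2\E\log(1+s)\lesssim\E[m+\psi(m,s)]$. It remains to bound the rest of $H(U)$, and the last term of \eqref{eq:side}, for each value of $(m,s)$. Both vanish if $s=0$. Otherwise there are two cases.

\emph{Case A: $sL\le L^3\varphi(m,s)$.} Let $U=(m,s,j,b)$ with $b=[a]_{1/K}$. By \eqref{eq:code}, the entropy of $(j,b)$ given $(m,s)$ is at most of order
\[
s\log(3mK)=s\log(m/s)+s\log(3sK)\le m+2sL .
\]
Given $U$, the set $Z(b)$ is fixed, and $\mathcal R(Z(b))\le m$ because $b\le a$. The vector $\nu=\mu_{\supp b}$ lies in $2Z(b)$, and $\norm{P(\mu-\nu)}\le1$. Lemma~\ref{lem:proj}(b) bounds the last term of \eqref{eq:side} by $Cm$.

\emph{Case B: $sL>L^3\varphi(m,s)$.} Then $m<s\le K$, and so $m\le\varphi(m,s)$. Let $U=(m,s,j)$. By \eqref{eq:code}, the entropy of $j$ given $(m,s)$ is $O(mL)$. By (J2), $M_{1/2}\le4J$. So it suffices to prove that, conditionally on each value of $U$,
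\begin{equation}\label{eq:goal}
J(P\mu)\lesssim L^3\varphi(m,s).
\end{equation}

From now on we work under this conditional prior, so $m$, $s$ and $P$ are fixed. For any $a$ in its support, all $z\in Z(a)$ satisfy $\norm{Pz}\le10mK$. Lemma~\ref{lem:proj}(a) and (J2) give
\begin{equation}\label{eq:cap}
J(P\nu)\lesssim\Lambda^2mL\qquad\text{for all fixed }\Lambda\ge1\text{ and all random }\nu\in\Lambda Z(a).
\end{equation}

\paragraph{Step 3: a fraction of the groups is enough.}
Let $1\le T\le K$ be an integer. Let $S$ be a random set of groups, having any joint law with $(a,\beta)$. We claim that
\begin{equation}\label{eq:thin}
J(P\mu_S)\lesssim TmL^3+L\,\E|S|/T .
\end{equation}

Given $(a,\beta,S)$, draw $x$ as in Lemma~\ref{lem:round}, and put $x_k=0$ outside $S$. Let
\[
b=[(x_ka_k)_k]_{1/(KT)},\qquad \nu=\sum_{k\in\supp b}x_k\mu_k\in2Z(b).
\]
The terms discarded by the rounding change $TP\nu$ by at most $1$ in norm. Hence $\E\norm{P\mu_S-TP\nu}^2\lesssim Tm$. By (J3), (J1) and (J2),
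\begin{equation}\label{eq:thin2}
J(P\mu_S)\lesssim Tm+H(b)+T\,J(\sqrt TP\nu\mid b).
\end{equation}
By \eqref{eq:code}, $H(b)\lesssim(m+\E|S|/T)L$.

To bound the last term, repeat the sampling $T$ times, independently given the \emph{same} $(a,\beta,S)$. This yields $x^1,\ldots,x^T$ and $b^1,\ldots,b^T$. Let $\mathcal F$ be generated by all of these variables. Given $\mathcal F$, draw $\nu^1,\ldots,\nu^T$ independently, with $\nu^i$ following the conditional law of $\nu$ given $b=b^i$ alone. Each $b^i$ has the law of $b$, so (J4) gives
\[
J(\sqrt TP\nu\mid b)=\frac1T\sum_iJ(\sqrt TP\nu^i\mid\mathcal F)\le J\Big(P\sum_i\nu^i\,\Big|\,\mathcal F\Big).
\]
Since $\nu^i\in2Z(b^i)$ and $b^i_k\le x^i_ka_k$, we have
\[
\sum_i\nu^i\in2\Lambda Z(a),\qquad\text{where }\Lambda=\max\Big\{1,\max_k\sum_ix_k^i\Big\}.
\]
Both $\Lambda$ and $a$ are $\mathcal F$-measurable. For each $k$, the $x_k^i\in[0,1]$ are conditionally independent with total mean at most $1$, so $\E\exp(\sum_ix_k^i)\le e^{e-1}$. A union bound gives $\E\Lambda^2\lesssim L^2$. By \eqref{eq:cap}, $J(\sqrt TP\nu\mid b)\lesssim mL^3$. Substituting in \eqref{eq:thin2} proves \eqref{eq:thin}.

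Taking $S=\supp a$ and $T=\lceil\sqrt{s/m}\,\rceil$ gives $J(P\mu)\lesssim L^3\sqrt{ms}$.

\paragraph{Step 4: reference samples cover most groups.}
Let $T=\lceil(K/m)^{1/3}\rceil$. Draw references $a^1,\ldots,a^T$ independently from the conditional prior, and independently of $(a,\beta)$. Attach an independent uniform label to each of the $T+1$ vectors, to break ties. Let $\mathcal G$ be generated by the references and their labels.

For each $k$, sort $a_k,a_k^1,\ldots,a_k^T$. Put $k$ in $S_0$ if $a_k$ is the largest. Otherwise put $k$ in $S_i$, where $a_k^i$ comes immediately above $a_k$. By symmetry $\E|S_0|=K/(T+1)$, and by construction $\mu_{S_i}\in Z(a^i)$ for $i\ge1$. Since $\mu$ is independent of $\mathcal G$, (J3) and (J1) give
\begin{equation}\label{eq:split}
J(P\mu)=J(P\mu\mid\mathcal G)\le2J(P\mu_{S_0})+2\sum_{i=1}^TJ(\sqrt TP\mu_{S_i}\mid\mathcal G).
\end{equation}
By \eqref{eq:thin}, the first term is at most of order $TmL^3+LK/T^2$.

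Fix $i\ge1$. Keeping the references fixed, draw $T$ independent copies of $(a,\beta)$ and its label. Let $\nu^1,\ldots,\nu^T$ be the resulting copies of $\mu_{S_i}$, and let $N_k$ be the number of copies in which $k\in S_i$. Then
\[
\sum_l\nu^l\in\Lambda Z(a^i),\qquad\text{where }\Lambda=\max\{1,\max_kN_k\}.
\]
Sort the $T$ references and the $T$ copies by coordinate $k$. The order is uniformly random, and $N_k$ is the length of the run of copies directly below $a^i$. So for $1\le u\le T$,
\[
\Pr(N_k\ge u)\le\prod_{l=0}^{u-1}\frac{T-l}{2T-1-l}\le2^{1-u}.
\]
It follows that $\E\Lambda^2\lesssim L^2$ and $H(\Lambda)\lesssim L$. By (J4), (J1) and \eqref{eq:cap},
\[
J(\sqrt TP\mu_{S_i}\mid\mathcal G)\le J\Big(P\sum_l\nu^l\,\Big|\,\mathcal G\Big)\le H(\Lambda)+J\Big(P\sum_l\nu^l\,\Big|\,\mathcal G,\Lambda\Big)\lesssim mL^3 .
\]
Now \eqref{eq:split} gives
\[
J(P\mu)\lesssim TmL^3+LK/T^2\lesssim L^3m^{2/3}K^{1/3}.
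\]
Together with Step 3 this proves \eqref{eq:goal}, and hence \eqref{eq:bayes}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lowerproof}

\paragraph{Codes.}
Let $1\le t\le\ell$. A fraction at most $\binom\ell tq^{-t}$ of the words in $\{1,\ldots,q\}^\ell$ agree with a given word in $t$ or more positions. Choosing words greedily, as in the Gilbert--Varshamov bound, gives a code $\mathcal C$ of at least $(qt/(e\ell))^t$ words, any two of which agree in at most $t-1$ positions. Suppose that $D$ satisfies
\begin{equation}\label{eq:D}
1\le D\le t\log\frac{qt}{e\ell},\qquad (t-1)D\le2\ell,
\end{equation}
and keep exactly $\lceil e^D\rceil$ of the words.

\paragraph{The design.}
Take orthonormal vectors $e_0$ and $e_{u,w}$, for blocks $u=1,\ldots,m$ and words $w\in\mathcal C$. There is one group $(u,i,v)$ for each block $u$, position $i\le\ell$ and symbol $v\le q$. Its columns are $\sqrt2e_0$ and the $e_{u,w}$ with $w_i=v$. If $m\ell q<K$, add groups consisting of $\sqrt2e_0$ alone. In every group the pcLasso matrix \eqref{eq:pc} is ${\rm diag}(0,1,\ldots,1)$.

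Draw words $w^1,\ldots,w^m$ independently and uniformly from $\mathcal C$. Let $S$ consist of the $m\ell$ groups $(u,i,w^u_i)$. Put $h=\sqrt D/2$ and $\alpha=h/\ell$. In each of these groups give the column $e_{u,w^u}$ the coefficient $\alpha$, and set all other coefficients to zero. Then
\[
\mu=h\sum_ue_{u,w^u},\qquad \beta\in\Theta(a)\subset\Theta_{S,r},\qquad
\text{where }a=\alpha{\bf 1}_S\text{ and }r^2=m\ell\alpha^2 .
\]

\paragraph{The oracle's risk.}
An oracle who knows $S$ can project $\by$ onto $e_0$ and the $m$ vectors $e_{u,w^u}$. Every other $e_{u,w}$ occurs in at most $t-1$ groups of $S$. By the Cauchy--Schwarz inequality, the squared bias over $\Theta_{S,r}$ is at most
\[
(t-1)r^2=\frac{m(t-1)D}{4\ell}\le\frac m2 .
\]
So the minimax risk over $\Theta_{S,r}$, and hence $R(a)$, is at most $1+m+m/2\le3m$.

\paragraph{The risk without the oracle.}
The blocks are independent, so their Bayes risks add. By (J1), a block carries information at most $h^2/2=D/8$ about its word. By Fano's inequality, any rule misidentifies the word with probability at least $1-(D/8+\log2)/D>1/6$. Distinct means in a block are at least $h$ apart. Rounding an estimate to the nearest mean shows that the Bayes risk in each block is at least $h^2/24$. The total Bayes risk is therefore at least
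\begin{equation}\label{eq:bayeslower}
mD/96 .
\end{equation}

Now let $T=\lfloor\min\{(s/m)^{1/2},(K/(8m))^{1/3}\}\rfloor\ge1$, and take $\ell=T^2$, $q=8T$ and $t=D=T$. Condition \eqref{eq:D} holds because $8>e^2$. There are $8mT^3\le K$ groups, of which $mT^2\le s$ are active. Since $mT\ge\varphi(m,s)/4$, the first claim follows.

\paragraph{The $\ell_1$ case.}
Use the same parameters. Drop $e_0$, and pad with zero columns where needed. Within each block, replace the $e_{u,w}$ by unit vectors in $\R^{32T^3}$ whose pairwise inner products are at most $1/(2T)$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and $|\mathcal C|^2e^{-4T}<1$. Different blocks remain orthogonal, so $n=32mT^3\le4K$.

For $\beta\in\Theta(a)$, the mean in block $u$ is $\sum_w\gamma_we_{u,w}$, where $\sum_w|\gamma_w|\le\alpha\ell$ and $|\gamma_w|\le\alpha T$ for $w\ne w^u$. Hence
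\[
\Big\|\sum_{w\ne w^u}\gamma_we_{u,w}\Big\|^2\le\alpha^2T\ell+\frac{\alpha^2\ell^2}{2T}=\frac38 .
\]
The oracle's projection again has risk at most $3m$. Distinct means in a block are still at least $h$ apart, so \eqref{eq:bayeslower} still holds. \qed

\subsection{Proof of Theorem~\ref{thm:quad}}

(a) We use the following form of the model selection theorem of Birg\'e and Massart (2001). Let $W_\iota$ be finitely many subspaces, with weights $x_\iota\ge\dim W_\iota$ such that $\sum_\iota e^{-x_\iota}\le3$. Then least squares with penalty $7x_\iota$ has risk at most $C\min_\iota\{\dist(\mu,W_\iota)^2+x_\iota+1\}$. The weights $j+|F|L$ qualify, and so
\begin{equation}\label{eq:bm}
\E\norm{\hat\mu_{\rm PC}-\mu}^2\lesssim\min_{F,j}\big\{\norm{\mu-P_{F,j}\mu}^2+j+|F|L+1\big\}.
\end{equation}

Write $Z_F=\bX\Theta_{F,r}$ and $\delta_j(F)=\sup_{z\in Z_F}\norm{z-P_{F,j}z}$. This is the length of the $(j+1)$th semi-axis of $Z_F$. No subspace of dimension $j$ gives a smaller supremum, so $\delta_j(F)\le\delta_j(S)$ for $F\subset S$.

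Take $j=\min(2m-1,n)$. If $\delta_j(S)^2\ge20m$, then $Z_S$ contains all combinations, with coefficients in $[-1,1]$, of $2m$ orthogonal vectors of squared length $10$. Lemma~\ref{lem:vt} would give $\mathcal R(Z_S)\ge20m/(10+\pi^2)>m$. Hence $\delta_j(S)^2<20m$.

We now thin the sum, using a deterministic version of Maurey's sampling argument (Pisier 1981). Let $\beta\in\Theta_{S,r}$ and let $T\ge1$ be real. Put
\[
\mu_k=\bX_k\beta_k,\qquad f_k=(P_{S,j}\mu_k,\ \beta_k^T\bA_k\beta_k,\ 1).
\]
The polytope $\{x\in[0,1]^S:\sum_kx_kf_k=T^{-1}\sum_kf_k\}$ is nonempty. The $f_k$ span at most $j+2$ dimensions, so a vertex $x$ has at most $j+2$ fractional coordinates. Its support $F$ satisfies $|F|\le\min\{s,\ s/T+j+2\}$.

The vector $\mu'=T\sum_kx_k\mu_k$ lies in $\sqrt TZ_F$, because $T^2\sum_kx_k^2\beta_k^T\bA_k\beta_k\le Tr^2$. Also $P_{S,j}\mu'=P_{S,j}\mu$, so $\norm{\mu-\mu'}\le(1+\sqrt T)\delta_j(S)$. Therefore
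\[
\norm{\mu-P_{F,j}\mu}\le\norm{\mu-\mu'}+\sqrt T\,\delta_j(F)\le3\sqrt{20Tm}.
\]
By \eqref{eq:bm}, the risk is at most of order $Tm+sL/T+\min(m,s)L$. Taking $T=\max\{1,\sqrt{sL/m}\}$ gives \eqref{eq:exact}.

(b) Use the first design of Section~\ref{sec:lowerproof}, with
\[
\ell=\lfloor s/m\rfloor,\qquad q=\lfloor K/s\rfloor,\qquad t=\big\lceil\sqrt{\ell/L}\,\big\rceil,\qquad D=tL/4 .
\]
There are $m\ell q\le K$ groups, of which $m\ell\le s$ are active. For large $K$ we have $D\ge1$ and $q/(e\ell)\ge K^{1/3}/(2e)\ge e^{L/4}$. If $t\ge2$ then $t(t-1)\le2\ell/L$, so \eqref{eq:D} holds in all cases. Since $m\ell\ge s/2$, the bound \eqref{eq:bayeslower} is at least
\[
\frac{mtL}{384}\ \ge\ \frac1{384}\max\Big\{mL,\ \sqrt{msL/2}\Big\},
\]
which proves the claim. \qed

\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bansal, N. (2019). On a generalization of iterated and randomized rounding. \emph{Proc.\ STOC}.

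Birg\'e, L. and Massart, P. (2001). Gaussian model selection. \emph{J. Eur. Math. Soc.} 3.

Deville, J.-C. and Till\'e, Y. (2004). Efficient balanced sampling: the cube method. \emph{Biometrika} 91.

Donoho, D. and Johnstone, I. (1994). Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81.

Donoho, D., Liu, R. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.} 18.

D'yachkov, A. and Rykov, V. (1982). Bounds on the length of disjunctive codes. \emph{Probl. Inf. Transm.} 18.

Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.

Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51.

Jacob, L., Obozinski, G. and Vert, J.-P. (2009). Group lasso with overlap and graph lasso. \emph{Proc.\ ICML}.

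Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\norm{\cdot}_2^2$-loss. \emph{Ann. Statist.} 46.

Kautz, W. and Singleton, R. (1964). Nonrandom binary superimposed codes. \emph{IEEE Trans. Inform. Theory} 10.

Koltchinskii, V. and Yuan, M. (2010). Sparsity in multiple kernel learning. \emph{Ann. Statist.} 38.

Lieb, E. (1978). Proof of an entropy conjecture of Wehrl. \emph{Comm. Math. Phys.} 62.

Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. \emph{IEEE Trans. Inform. Theory} 69.

Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique.

Raskutti, G., Wainwright, M. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. \emph{J. Mach. Learn. Res.} 13.

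Ruszink\'o, M. (1994). On the upper bound of the size of the $r$-cover-free families. \emph{J. Combin. Theory Ser. A} 66.

Srebro, N. and Ben-David, S. (2006). Learning bounds for support vector machines with learned kernels. \emph{Proc.\ COLT}.

Tay, J. K., Friedman, J. and Tibshirani, R. (2018). Principal component-guided sparse regression. arXiv:1810.04651.

Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. \emph{J. R. Stat. Soc. B} 68.

Zhang, L. (2013). Nearly optimal minimax estimator for high-dimensional sparse linear regression. \emph{Ann. Statist.} 41.

Zhang, L. (2026). Sharp worst-case minimax risk bounds for projected nearest neighbor estimators. arXiv:2612.45530.
}

\end{document}
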